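# The Price of Validity in Hierarchical Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cluster is valid when each of its items is more similar to all the other members than to any outsider. The valid clusters form a tree, and Dreveton, Grossglauser, Kuroda and Thiran characterized the linkage rules whose output always contains this tree. We ask what this guarantee costs when trees are scored by Dasgupta's objective. On $n$ items, the cheapest tree containing every valid cluster costs at most $3+2\sqrt n$ times the optimum, and the order $\sqrt n$ is tight. We then show that no linkage rule in their class achieves this price: there is a single input on which all of them lose a factor $\Omega(n^{2/3}/\log n)$. Finally, we prove that the worst-case ratio of average linkage is $\Theta(n)$, the same order as for an arbitrary tree. The best previous lower bound known to us was $\Omega(n^{1/3})$. All our lower bounds hold however ties are broken.

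## 1 Introduction

Hierarchical clustering organizes a set of items into a tree, using their pairwise similarities. One way to judge the result is structural: the tree should display the clusters that the data clearly supports. Dreveton, Grossglauser, Kuroda and Thiran [DGKT25] formalize this through the *finest valid hierarchy*, the tree of all valid clusters. They give two conditions that characterize the linkage rules whose output always contains it. Single, complete and average linkage satisfy both.

A second way is to score the whole tree. The standard score is Dasgupta's cost [Das16], which charges each pair its similarity times the size of the smallest cluster containing it. On ultrametric inputs the two viewpoints agree [CKMM19]. Beyond ultrametrics, [DGKT25] suggests regarding validity as a feasibility constraint for such objectives, but does not quantify the effect of this constraint. We therefore ask: *how much does it cost to keep every valid cluster, and do the linkage rules that keep them pay more than necessary?*

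We give three answers.

(i) The price of validity is $\Theta(\sqrt n)$. More generally, keeping the clusters that have at least $m$ items and are valid with multiplicative margin $\lambda$ costs a factor $\Theta(1+\sqrt{n/(\lambda m)})$ (Theorem 1). The upper bound comes from a simple randomized procedure that inserts the valid clusters into any given tree.

(ii) Every linkage rule satisfying the conditions of [DGKT25] has worst-case ratio $\Omega(n^{2/3}/\log n)$ (Theorem 2). The rule may be nonlinear or discontinuous, and may depend on cluster sizes and merge heights. Thus the whole class misses the price of validity by a polynomial factor.

(iii) Average linkage has worst-case ratio $\Theta(n)$ (Theorem 3). This closes the gap between the lower bound $\Omega(n^{1/3})$ of [CKMM19] and the upper bound $n/2$ that every tree satisfies.

**Notations.** The set $\mathcal X$ has $n$ items. For items or vertices $x,y$ of a tree $T$, we write $\operatorname{lca}_T(x,y)$ for the smallest vertex containing both. A pair with positive similarity is an *edge*, and its similarity is its *weight*. For disjoint $A,B\subseteq\mathcal X$, $w(A,B)$ is the total weight between $A$ and $B$. A *dyadic interval of level $a$* is a set $\{c2^a,\dots,(c+1)2^a-1\}$ with $c\ge0$ an integer. The two halves of a dyadic interval are *siblings*.

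**Paper Organization.** Section 2 defines the quantities under study. Section 3 determines the price of validity, and Section 4 proves the lower bounds for linkage. Section 5 compares the results with earlier work. The longer proofs are in the appendices.

## 2 Preliminaries and Notations

### 2.1 Valid Clusters and Dasgupta's Cost

An input is a symmetric function $s\colon\mathcal X\times\mathcal X\to\mathbb R_+$ with at least one edge between distinct items. Self-similarities are taken larger than all other values and play no further role. In our constructions, unspecified similarities are zero.

A *tree* is a family of nonempty subsets of $\mathcal X$, called vertices, that contains $\mathcal X$ and the singletons, and in which any two sets are nested or disjoint.

**Definition 1 (Valid Cluster).** Let $\lambda\ge1$. A nonempty set $C\subseteq\mathcal X$ is *$\lambda$-valid* if $s(x,y)>\lambda s(x,z)$ for all distinct $x,y\in C$ and all $z\notin C$. It is *valid* if it is $1$-valid.

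The valid clusters form a tree $T_*$, the finest valid hierarchy [DGKT25, Theorem 1]. For an integer $m\ge2$, let $T_*^{\lambda,m}\subseteq T_*$ consist of $\mathcal X$, the singletons, and the $\lambda$-valid clusters with at least $m$ items. In particular, $T_*^{1,2}=T_*$.

Dasgupta's cost of a tree $T$ is
$$
\operatorname{cost}(T)=\sum_{\{x,y\}\colon x\ne y}s(x,y)\,|\operatorname{lca}_T(x,y)|,
$$
and $\mathrm{OPT}$ is its minimum over all trees. Adding vertices to a tree never increases its cost, so any tree can be made binary at no loss. Because $2\le|\operatorname{lca}_T(x,y)|\le n$, every tree satisfies
$$
\operatorname{cost}(T)\le\tfrac n2\,\mathrm{OPT}.\tag{1}
$$

**Definition 2 (Price of Validity).** We set
$$
\pi(n;\lambda,m)=\sup_{(\mathcal X,s)}\ \min_{T\supseteq T_*^{\lambda,m}}\frac{\operatorname{cost}(T)}{\mathrm{OPT}},
$$
where the supremum is over inputs with at most $n$ items. The *price of validity* is $\pi(n)=\pi(n;1,2)$.

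**Example 1.** Consider a path $x_1x_2x_3x_4$ with weights $3,4,3$. The cluster $\{x_2,x_3\}$ is valid, and every tree containing it costs at least $4\cdot2+3\cdot3+3\cdot4=29$. The tree with clusters $\{x_1,x_2\}$ and $\{x_3,x_4\}$ costs $28$. Hence no optimal tree contains $T_*$.

Our lower bounds on costs use the following form of the spreading property [RP16, CC17].

**Lemma 1 (Spreading).** *Let $t$ be a vertex of a tree $T$, and let $C_1,\dots,C_p$ be pairwise disjoint vertices of $T$, each with at least $\mu$ items. Then $\sum_{i=1}^p|\operatorname{lca}_T(t,C_i)|\ge\mu p^2/2$.*

*Proof.* The sets $\operatorname{lca}_T(t,C_i)$ all contain $t$, so they are nested. The $j$-th smallest therefore contains at least $j$ of the sets $C_i$, and has at least $j\mu$ items. ∎

### 2.2 Linkage Rules

A linkage algorithm starts from the singletons and repeatedly merges two active clusters of maximum similarity. A *run* is any execution, with ties broken in any way. Its output is the tree of all clusters formed. After $t_1$ and $t_2$ merge, the similarities are updated by
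$$
s(t_1\cup t_2,t_3)=f\big(s(t_1,t_2),\,s(t_1,t_3),\,s(t_2,t_3);\,|t_1|,|t_2|,|t_3|\big).
$$
The rule $f$ takes values in $\mathbb R_+$ and is invariant under exchanging $t_1$ and $t_2$. Written in terms of $f$, the conditions of [DGKT25] require the following for all values of the arguments.

**Condition 1.** If $a>\max(a',c)$ and $b>\max(b',c)$, then
$$f(q,a,b;n_1,n_2,n_3)>\max\big(f(q,a',b';n_1,n_2,n_4),\,c\big).$$

**Condition 2.** If $c>\max(a,b)$, then $c>f(q,a,b;n_1,n_2,n_3)$.

We call $f$ *validity-preserving* if it satisfies both conditions. The output of such a rule always contains $T_*$, so removing its invalid vertices leaves exactly $T_*$ [DGKT25, Theorem 2]. We use two immediate consequences of the conditions:
$$
\min(a,b)\le f(q,a,b;\cdot)\le\max(a,b),\tag{2}
$$
$$
a>a'\ \text{ and }\ b>b'\quad\Longrightarrow\quad f(q,a,b;\cdot)>f(q,a',b';\cdot).\tag{3}
$$

*Average linkage* is the rule $f=(n_1a+n_2b)/(n_1+n_2)$. For this rule, $s(A,B)=w(A,B)/(|A||B|)$.

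**Definition 3 (Worst-Case Ratio).** The ratio $\rho_f(n)$ is the supremum of $\operatorname{cost}(T)/\mathrm{OPT}$ over inputs with at most $n$ items, where $T$ is the cheapest output of any run of $f$.

A lower bound on $\rho_f(n)$ thus applies to every way of breaking ties.

## 3 Price of Validity

### 3.1 Inserting the Valid Clusters into a Tree

Let $T$ be any tree and let $H=T_*^{\lambda,m}$. To build a tree containing $H$, we must decide how to group the children of each vertex of $H$. Algorithm 1 lets each child follow one of its items, chosen at random, through $T$.

> **Algorithm 1: Repair**
>
> **Input:** trees $T$ and $H$ on $\mathcal X$.
>
> 1. Set $T'\leftarrow H$.
> 2. For each non-leaf vertex $t\in H$, with children $A_1,\dots,A_p$:
>    - draw $a_i\in A_i$ uniformly and independently for $i=1,\dots,p$;
>    - for each $u\in T$, add $\phi_t(u)=\bigcup_{i\colon a_i\in u}A_i$ to $T'$ if it is nonempty.
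> 3. **Return** $T'$.

**Lemma 2.** *For $H=T_*^{\lambda,m}$, Algorithm 1 returns a tree $T'\supseteq H$ with*
$$
\mathbb E\operatorname{cost}(T')\le\operatorname{cost}(T)+2\,\mathrm{OPT}+\sqrt{\frac{8n}{\lambda m}\,\mathrm{OPT}\cdot\operatorname{cost}(T)}.
$$

*Proof.* Each map $\phi_t$ preserves inclusion and disjointness, and its values are unions of children of $t$. A proper descendant of $t$ lies inside one child of $t$, as do all the sets created at that descendant. Hence $T'$ is a tree.

*Step 1. A single pair.* Let $d(x,y)=|\operatorname{lca}_T(x,y)|$ for $x\neq y$, and $d(x,x)=0$. This function satisfies the triangle inequality. For $x\ne y$, let $A_{xy}$ be the largest vertex of $H$ that contains $x$ but not $y$, and let
$$
r_{xy}=\frac1{|A_{xy}|}\sum_{a\in A_{xy}}d(x,a).
$$
Number the children of $t=\operatorname{lca}_H(x,y)$ so that $A_1=A_{xy}$ and $A_2=A_{yx}$. Condition on $a_1,a_2$, and let $u=\operatorname{lca}_T(a_1,a_2)$. The vertex $\phi_t(u)$ contains $x$ and $y$, and its conditional expected size is
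$$
|A_1|+|A_2|+\sum_{i\ge3}|A_i\cap u|\le|A_1|+|A_2|+d(a_1,a_2)-2.
$$
Using $d(a_1,a_2)\le d(a_1,x)+d(x,y)+d(y,a_2)$ and summing over pairs, we obtain
$$
\mathbb E\operatorname{cost}(T')\le\operatorname{cost}(T)+\sum_x\sum_{y\ne x}s(x,y)\big(|A_{xy}|-1+r_{xy}\big).\tag{4}
$$

*Step 2. Thresholding.* For $\theta>0$, define
$$
N_\theta(x)=\{y\ne x\colon s(x,y)\ge\theta\},\qquad k_\theta(x)=|N_\theta(x)|,\qquad D_\theta(x)=\sum_{y\in N_\theta(x)}d(x,y).
$$
Then
$$
\sum_x\int_0^\infty D_\theta(x)\,d\theta=2\operatorname{cost}(T),\qquad\sum_x\int_0^\infty k_\theta(x)^2\,d\theta\le4\,\mathrm{OPT}.\tag{5}
$$
The identity is immediate. For the inequality, Lemma 1 gives $k_\theta(x)^2\le2D_\theta(x)$ for every tree, and we apply the identity to an optimal tree.

*Step 3. Using validity.* Let $y\in N_\theta(x)$. If $A_{xy}$ is a singleton, then $|A_{xy}|-1=r_{xy}=0$. Otherwise $A_{xy}$ is $\lambda$-valid, has at least $m$ items, and omits $y$. Each $a\in A_{xy}\setminus\{x\}$ then satisfies $s(x,a)>\lambda s(x,y)$, so
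$$
A_{xy}\setminus\{x\}\subseteq N_{\lambda\theta}(x)\subseteq N_\theta(x).
$$
Consequently, $\sum_{y\in N_\theta(x)}(|A_{xy}|-1)$ is at most the number of pairs $(y,a)\in N_\theta(x)^2$ with $s(x,a)>s(x,y)$, which is at most $k_\theta(x)^2/2$. Moreover,
$$
r_{xy}\le\min\{n,\,D_{\lambda\theta}(x)/m\}\le\sqrt{nD_{\lambda\theta}(x)/m}.
$$
The double sum in (4) is therefore at most
$$
\sum_x\int_0^\infty\Big(\tfrac12k_\theta(x)^2+k_\theta(x)\sqrt{nD_{\lambda\theta}(x)/m}\Big)\,d\theta.
$$
By (5) and the Cauchy–Schwarz inequality, this is at most
$$2\,\mathrm{OPT}+\sqrt{n/m}\,\sqrt{4\,\mathrm{OPT}}\,\sqrt{2\operatorname{cost}(T)/\lambda}.\qquad∎$$

### 3.2 A Matching Lower Bound

Validity is expensive when small valid clusters tie together large groups that an optimal tree would separate.

**Lemma 3.** *Let $\mu=\lceil m/2\rceil$ and $\nu=\lceil\lambda\rceil$, and let $N\ge2$ be an integer. There is an input with $2\mu\nu N^2$ items on which every tree containing $T_*^{\lambda,m}$ costs at least $(N/36)\,\mathrm{OPT}$.*

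*Proof sketch.* The complete proof is in Appendix B.1. For $\lambda=1$ and $m=2$, put a row item and a column item in each cell of an $N\times N$ grid, and join them with weight $2$. Make each row and each column a clique of weight $1$. Taking the rows and columns as clusters costs $O(N^4)$. However, the cells are valid, and a tree containing all of them pays $\Omega(N^2)$ on average for each of the $\Theta(N^3)$ clique edges.

**Theorem 1 (Price of Validity).** *For all $n,m\ge2$ and $\lambda\ge1$,*
$$
\max\left\{1,\ \frac1{100}\sqrt{\frac n{\lambda m}}\right\}\le\pi(n;\lambda,m)\le3+\sqrt{\frac{8n}{\lambda m}}.
$$
*In particular, $\pi(n)\le3+2\sqrt n$ and $\pi(n)=\Theta(\sqrt n)$.*

*Proof.* The upper bound is Lemma 2 applied to an optimal tree. For the lower bound, the price is always at least $1$, so we may assume that $\sqrt{n/(\lambda m)}\ge100$. Let $N=\lfloor\sqrt{n/(2\mu\nu)}\rfloor$. Because $2\mu\nu\le3\lambda m$, we have $N\ge\frac12\sqrt{n/(\lambda m)}$, and Lemma 3 applies. ∎

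## 4 Cost of Validity-Preserving Linkages

### 4.1 A Lower Bound for Every Rule

Theorem 1 already gives $\rho_f(n)=\Omega(\sqrt n)$ for every validity-preserving rule. To go further, we build an input on which any two of the relevant clusters share at most one heavy edge. No rule can then tell the adjacent pairs apart, and tiny perturbations dictate the merges.

**Theorem 2 (No Validity-Preserving Rule Attains the Price).** *For every $h\ge1$, there is an input with $n=8^h$ items on which every run of every validity-preserving rule returns a tree of cost at least*
$$\frac{n^{2/3}}{16(h+1)}\,\mathrm{OPT}.$$
*Hence $\rho_f(n)=\Omega(n^{2/3}/\log n)$, uniformly over these rules.*

*Proof.* *Step 1. The input.* Let $K=2^h$, and let $\mathbb F=\{\xi_0,\dots,\xi_{K-1}\}$ be the field with $K$ elements. The items are the triples $(\alpha,\beta,i)\in\mathbb F^2\times\{0,\dots,K-1\}$. Such an item has *line* $(\alpha,\beta)$, *position* $i$, and *point* $(\xi_i,\alpha\xi_i+\beta)$. A *segment of level $r$* consists of the items of one line whose positions form a dyadic interval of level $r$.

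Two distinct items are *adjacent* if they have the same point, or if they are consecutive on a line. Two distinct lines share at most one point. Hence there is at most one adjacent pair between any two disjoint segments.

Fix $n^{-3}\ge\varepsilon_1>\dots>\varepsilon_h>0$. The *background* of two distinct items is $\varepsilon_r$ if the smallest segment containing both has level $r$, and $0$ if their lines differ. Their similarity is their background, plus $1$ if they are adjacent. All pairs between two disjoint segments have the same background.

*Step 2. Every run forms the lines.* Fix a rule and a run. We prove the following by induction on $r=0,\dots,h$. At some time, the active clusters are the segments of level $r$. At that time, two of them with background $c$ have similarity $F_r(c)$ if an adjacent pair joins them, and $c$ otherwise. Here $F_r$ is a strictly increasing function with $F_r(c)\ge c$.

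For $r=0$, take $F_0(c)=1+c$. Assume the claim for some $r<h$. Sibling segments have similarity $q=F_r(\varepsilon_{r+1})$. Every other pair has a smaller background, and hence similarity less than $q$. By (2), merging siblings creates only similarities less than $q$. The run therefore merges all the sibling pairs before any other pair.

Now consider two segments of level $r+1$ with background $c$. Of the four similarities between their halves, at least three equal $c$. If no adjacent pair joins the segments, all four do, and (2) shows that the new similarity is $c$. Otherwise the fourth equals $F_r(c)$. By the symmetry of $f$, whichever segment was formed first, the new similarity is
$$
F_{r+1}(c)=f\Big(q,\ f\big(q,F_r(c),c;\,2^r,2^r,2^r\big),\ c;\ 2^r,2^r,2^{r+1}\Big).
$$
This function is strictly increasing by (3), and is at least $c$ by (2). The induction is complete.

*Step 3. The costs.* The output contains the $K^2$ lines, each of size $K$. Each line has an adjacent pair with each of the $K^2-K\ge K^2/2$ lines of a different slope. By Lemma 1, the output costs at least
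$$
\tfrac12\cdot K^2\cdot\tfrac K2\,(K^2/2)^2=K^7/16.
$$

For comparison, build a tree with one vertex for each dyadic interval $I$, holding the $|I|K^2$ items with position in $I$. Add one vertex for each point, holding its $K$ items. The adjacencies within points contribute at most $K^2\cdot(K^2/2)\cdot K=K^5/2$. The adjacencies along lines contribute
$$
\sum_{r=1}^h\frac K{2^r}\cdot K^2\cdot2^rK^2=hK^5.
$$
The background contributes at most $1/2$. Thus $\mathrm{OPT}\le(h+1)K^5$, and $K^2=n^{2/3}$ gives the result. ∎

### 4.2 Average Linkage

To obtain a linear ratio, we need average linkage to merge groups that are almost disconnected from each other. Two sets of size $z$ can be interleaved through a matching of $z$ unit edges. The next lemma shows that average linkage can unite them, without ever merging at similarity below $1$, across a cut of polynomially smaller weight. It is proved in Appendix A.4.

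**Lemma 4 (Bridges).** *For every $k\ge1$, there is an input $B_k$ on two disjoint sets $L$ and $R$, each of size $8^k$, such that:*

1. *in every run of average linkage, every merge has similarity at least $1$;*
2. *$w(L,R)\le3\,(4/5)^k\,8^k$;*
3. *the total weight is at most $5\cdot256^k$.*

**Lemma 5.** *There is an absolute constant $C$ with the following property. For every $N=2^d$ with $d\ge1$, there is an input with at most $3N^2$ items on which $\mathrm{OPT}\le CN^2$, while every run of average linkage returns a tree of cost at least $N^4/4$.*

*Proof sketch.* The complete proof is in Appendix A. Each cell of an $N\times N$ grid holds a row item and a column item, joined with weight $1/2$. These edges cost $\Omega(N^4)$ in any tree that assembles the rows and columns separately.

Average linkage builds such a tree if sibling segments of each row and column are joined by evenly spread edges of total weight $1$. Adding these edges directly would make the optimum expensive too. We replace them by scaled copies of $B_k$, with $L$ attached to one segment and $R$ to the other. Average linkage assembles each copy and absorbs it into one of the two segments. The edges attaching the far half then supply the required weight. A good tree instead cuts between $L$ and $R$, and Lemma 4 makes the cost of these cuts summable over all scales.

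Combining Lemma 5 with (1) gives the order of the ratio.

**Theorem 3 (Worst-Case Ratio of Average Linkage).** *Average linkage satisfies $\rho_f(n)=\Theta(n)$.*

The theorem is asymptotic: the constant in our lower bound is extremely small, and we have not optimized it.

### 4.3 Consequences of Theorems 1–3

**Validity does not account for the loss.** By Theorem 1, every input admits a tree that contains $T_*$ and costs $O(\sqrt n)\,\mathrm{OPT}$. So even against the cheapest tree containing $T_*$, every validity-preserving rule loses a factor $\Omega(n^{1/6}/\log n)$ in the worst case. Average linkage loses a factor $\Omega(\sqrt n)$.

**An algorithm that beats the whole class.** A tree of cost $O(\sqrt{\log n})\,\mathrm{OPT}$ can be computed in polynomial time [CC17, CKMM19], and so can $T_*$ [DGKT25]. Given these two trees, Algorithm 1 returns a tree that always contains $T_*$ and has expected cost $O(\sqrt n\log^{1/4}n)\,\mathrm{OPT}$. This guarantee is polynomially better than that of any validity-preserving rule.

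**The classical rules.** Four validity-preserving rules are listed in [DGKT25]: single, complete and average linkage, and the midpoint rule $f=(a+b)/2$. For the first two, [CKMM19] gives runs of cost $\Omega(n/\log n)\,\mathrm{OPT}$. The next lemma, proved in Appendix B.2, treats the last. All four can therefore come within a logarithmic factor of the trivial bound (1).

**Lemma 6.** *The midpoint rule satisfies $\rho_f(n)=\Omega(n/\log n)$.*

## 5 Discussion and Related Work

### 5.1 Valid Clusters and Constrained Trees

**Valid clusters.** These clusters go back to Apresjan [Apr66], and were studied under other names in [BB01, BBV08]. Versions with a multiplicative margin appear in the axiomatic work of Kuroda, Dreveton, Grossglauser and Thiran [KDGT26]. These papers concern which clusters a method must contain. Theorem 1 measures the cost of containing them, and shows that the price is bounded exactly when $\lambda m=\Omega(n)$.

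**Other constraints.** Chatziafratis, Niazadeh and Charikar [CNC18] approximate Dasgupta's cost under triplet constraints supplied by a user. Our constraints come from the similarities themselves, and Step 3 of Lemma 2 depends on this. The *price of hierarchy* [AR25] has a similar name, but compares nested partitions with optimal flat ones.

### 5.2 Lower Bounds for Linkage

**Earlier constructions.** The closest results are the bounds for individual rules in [CKMM19, Section 8 of the arXiv version], quoted above. Balcan, Liang and Gupta [BLG14] use matched pairs to mislead the classical linkages. Charikar, Chatziafratis and Niazadeh [CCN19] lay slightly heavier cliques across larger ones, to show that average linkage is only a $1/3$-approximation for the Moseley–Wang objective. Their heavier cliques are valid clusters, and Lemma 3 adapts this idea.

**Relation to our analysis.** By Theorem 1, an argument that only uses the presence of valid clusters in the output cannot prove a ratio beyond $O(\sqrt n)$. Theorems 2 and 3 pass this limit by controlling the merges at every scale.

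**What remains open.** We do not determine the best ratio achievable by a validity-preserving rule. It lies between $\Omega(n^{2/3}/\log n)$ and $O(n)$, and we do not know whether some rule achieves $O(n^{1-\varepsilon})$ for a fixed $\varepsilon>0$.

## Appendix A. Proof of Lemma 5

### A.1 The Input

A *line* is a row or a column of an $N\times N$ grid. Each line has one *core item* at each position $0,\dots,N-1$. The item of row $a$ at position $b$ and the item of column $b$ at position $a$ both belong to the cell $(a,b)$. They are joined by a *crossing edge* of weight $1/2$. A *segment of level $a$* consists of the core items of one line whose positions form a dyadic interval of level $a$.

For $0\le i<d$, set
$$
r_i=\lfloor i/20\rfloor,\qquad
\sigma_i=\begin{cases}1&\text{if }i<160,\\2^{13r_i}&\text{if }i\ge160,\end{cases}\qquad
\tau_i=\sigma_i2^{-i}.
$$
On each line, consider every position $p$ that is a multiple of $\sigma_i$ and whose binary digit of value $2^i$ is zero. We place a *link of level $i$* between the items at positions $p$ and $p+2^i$, called its *anchors*. Because $\sigma_i$ divides $2^i$, each multiple of $\sigma_i$ anchors exactly one link of level $i$. Two sibling segments of level $i$ are joined by exactly $2^i/\sigma_i=1/\tau_i$ links, all of level $i$.

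There are two kinds of links.

- If $i<160$, the link is *plain*. It is an edge of weight $\tau_i$ between the anchors.
- If $i\ge160$, the link is a *bridge*. Let $u_i=2^{r_i-i}$ and $z_i=2^{12r_i}$. Take a copy of $B_{4r_i}$ on $2z_i$ new items, with all weights multiplied by $2u_i^2$. Join every item of $L$ to the first anchor, and every item of $R$ to the second, with weight $u_i$.

Each half of a bridge is attached to its anchor with total weight $z_iu_i=\tau_i$. For $i\ge160$ we have $z_i/\sigma_i=2^{-r_i}$, and
$$
\sum_{i\ge160}2^{-r_i}\le20\sum_{r\ge8}2^{-r}=\frac5{32}.\tag{6}
$$
The bridges of level $i$ contain $2N\cdot\frac N{2\sigma_i}\cdot2z_i=2N^22^{-r_i}$ items in total. Hence $n\le2N^2(1+5/32)\le3N^2$.

### A.2 Average Linkage Assembles the Lines

**Step 1. The invariant.** Fix a run. A *piece* is a nonempty subset of one bridge. A *hub* is the union of a segment and a possibly empty collection of whole bridges, each having an anchor in that segment. The level of a hub is the level of its segment. A bridge is *absorbed* if it lies in an active hub. Consider the following property $\mathcal P$.

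- (a) Every active cluster is a piece or a hub.
- (b) If a bridge of level $i$ is absorbed, then the level $a$ of every active hub satisfies $2^a\ge\sigma_i$.

Property $\mathcal P$ holds initially. Assume that it holds at some time, and that the smallest level $j$ of an active hub is less than $d$. We show that it still holds after the next merge.

**Step 2. Sizes and weights.** By (b), an active hub $Y$ of level $a$ contains at most $2^a/\sigma_i$ bridges of level $i$. Each has $2z_i$ items, so (6) gives
$$
2^a\le|Y|\le\tfrac{21}{16}\,2^a<\sqrt2\cdot2^a.\tag{7}
$$
Call a link *live* if it is plain or is an absorbed bridge. Let $Y,Y'$ be distinct active hubs. If their lines differ, they are joined by at most one edge, which is a crossing edge. If they lie on the same line, then
$$
w(Y,Y')=\sum_i\tau_i\cdot\#\{\text{live links of level }i\text{ with one anchor in each of }Y,Y'\}.\tag{8}
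$$
Indeed, an absorbed bridge with these anchors lies in one of the two hubs, and is attached to the other with total weight $\tau_i$. No other bridge contributes.

**Step 3. The largest similarity.** Let $\delta$ be the largest similarity between active clusters. We claim that
$$
\delta>2^{-2j-1}.\tag{9}
$$
Take an active hub $Y$ of level $j$. The segments of the active hubs partition each line and have level at least $j$. Hence the sibling of the segment of $Y$ is the segment of an active hub $Y'$.

If all the links between these two segments are live, then $w(Y,Y')=1$ by (8), and (9) follows from (7). Otherwise some bridge $B$ between them is not absorbed, so it is a union of active pieces. We have $w(B,Y)/(|B||Y|)=u_j/(2|Y|)$, and one of these pieces has at least this similarity to $Y$. In this case $j\ge160$, so $u_j\ge2^{8-j}$, and (9) again follows from (7).

**Step 4. The next merge.** The merged pair has similarity $\delta>0$. There are three cases.

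*Two pieces.* No edge joins different bridges, so the two pieces lie in the same bridge. Their union is a piece.

*A piece $P$ of a bridge of level $i$, and a hub $Y$.* Because $w(P,Y)>0$, the hub contains an anchor of this bridge. Each item of $P$ has exactly one edge leaving the bridge, of weight $u_i$. Thus $\delta\le u_i/|Y|\le u_i2^{-j}$. With (9), this yields
$$
2^{-j}<2u_i\qquad\text{and hence}\qquad\delta<2u_i^2.\tag{10}
$$
Every earlier merge involving this bridge joined two of its pieces, and had maximum similarity among pairs of its pieces. These merges are therefore the beginning of a run on the bridge alone. If $P$ were not the whole bridge, Lemma 4 would provide two active pieces with similarity at least $2u_i^2$, contradicting (10). So $P$ is the whole bridge, and $P\cup Y$ is a hub. Finally, (10) gives $2^j>2^{i-r_i-1}\ge\sigma_i$, so (b) is preserved.

*Two hubs, of levels $a\le b$.* If their lines differed, their similarity would be at most $\frac12\cdot2^{-2j}$, contradicting (9). So they lie on one line. Let $i+1$ be the level of the smallest segment containing both of their segments. Then $j\le a\le b\le i$, and every link between the two hubs has level $i$.

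At least one such link is live, because $\delta>0$. Hence $2^a\ge\sigma_i$, either because $\sigma_i=1$ or by (b). There are thus at most $2^a/\sigma_i$ links between the hubs, and (8) gives
$$
\delta\le\frac{(2^a/\sigma_i)\,\tau_i}{2^a2^b}=2^{-i-b}.
$$
By (9), $i+b\le2j$, which forces $a=b=i=j$. The two segments are siblings, so the union is a hub. Levels only increase, so (b) is preserved.

Property $\mathcal P$ therefore persists until $j=d$. This time is reached, because each merge reduces the number of active clusters. The output thus contains $2N$ pairwise disjoint vertices, each containing the core items of one line.

### A.3 Comparison of the Costs

**The output.** Each of the $N$ row vertices has a crossing edge to each of the $N$ column vertices, and each column vertex has at least $N$ items. By Lemma 1, the output costs at least $N\cdot\frac12\cdot\frac{N^3}2=N^4/4$.

**A cheap tree.** Assign each half of each bridge to the cell of its anchor. A *square of level $a$* is a product of two dyadic intervals of level $a$. Let $T$ consist of the singletons and, for each square, the set of items in its cells.

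Let $W_a$ be the maximum, over squares of level $a$, of the total weight of the edges whose least common ancestor is that square. The squares of each level partition the items, so
$$
\operatorname{cost}(T)\le n\sum_{a=0}^dW_a.
$$
It remains to bound this sum independently of $d$.

A cell contains one crossing edge and at most two half-bridges of each level. Lemma 4(3) and $i\ge20r_i$ give
$$
W_0\le\frac12+2\sum_{i\ge160}\Big(\tau_i+2u_i^2\cdot5\cdot2^{32r_i}\Big)
\le\frac12+40\sum_{r\ge8}\big(2^{-7r}+10\cdot2^{-6r}\big)\le1.
$$

A square of level $i+1$ contains $2^{i+2}$ segments of level $i+1$, and hence $2^{i+2}/\tau_i$ links of level $i$. The edges whose least common ancestor is this square are the edges of these links that join different cells. For $i<160$, this gives $W_{i+1}=2^{i+2}$. For $i\ge160$, they are the edges between $L$ and $R$ in each bridge, and Lemma 4(2) gives
$$
W_{i+1}\le\frac{2^{i+2}}{\tau_i}\cdot2u_i^2\cdot3\Big(\frac45\Big)^{4r_i}z_i
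=24\cdot2^{r_i}\Big(\frac45\Big)^{4r_i}
=24\Big(\frac{512}{625}\Big)^{r_i}.
$$
Each value of $r_i$ occurs at most twenty times, so $\sum_aW_a$ is bounded by an absolute constant. As $n\le3N^2$, Lemma 5 follows. ∎

### A.4 Proof of the Auxiliary Lemma 4

**Step 1. Construction.** Let $\delta_j=\frac12(5/16)^j$. We define inputs $G_j$ in which every item has a side, left or right, and a positive *charge*.

The input $G_0$ is one edge of weight $1$ between a left item and a right item, both of charge $1$. To form $G_{j+1}$, proceed as follows.

- Take two disjoint copies $Z,Z'$ of $G_j$.
- Add a set $P$ of $6\cdot8^j$ left items and a set $P'$ of $6\cdot8^j$ right items. These new items have *generation* $j$ and charge $\delta_j/6$.
- Make each of $P$ and $P'$ a clique of weight $\delta_j$.
- Join each new item to each item $v\in Z\cup Z'$ on its own side, with weight equal to the charge of $v$.

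By induction, each side of $G_j$ has $8^j$ items and total charge $(5/2)^j=\delta_j|G_j|$. Indeed, each side of $G_{j+1}$ has total charge $2(5/2)^j+8^j\delta_j=(5/2)^{j+1}$. All weights are at most $1$. The only edges between the two sides of $G_k$ are its $2^k$ copies of $G_0$.

**Step 2. A run on $G_k$ with all merges at similarity at least $\delta_k$.** First merge the copies of $G_0$, at similarity $1$. Suppose that, for some $j<k$, the active clusters are the copies of $G_j$ and the singletons of generation at least $j$.

Distinct copies of $G_j$ have similarity $0$. A singleton is joined either to no item of a given copy or to one whole side of it, so their similarity is $0$ or $\delta_j$. Two singletons have similarity at most $\delta_j$. Thus no similarity exceeds $\delta_j$, and merging never raises the maximum.

In each copy of $G_{j+1}$, assemble the cliques $P$ and $P'$. Then merge $Z$ with $P$, and $Z'$ with $P'$. All these merges have similarity $\delta_j$, so they are allowed. Because $|P|=|P'|=3|Z|$, we now have
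$$
s(Z\cup P,\,Z'\cup P')=\frac{w(Z,P')+w(P,Z')}{16|Z|^2}=\frac38\,\delta_j.
$$
No other similarity is larger:

- Clusters in different copies of $G_{j+1}$ have similarity $0$.
- A remaining singleton has similarity at most $\big(\delta_j|Z|+3|Z|\delta_j/6\big)/(4|Z|)=\frac38\delta_j$ to $Z\cup P$, and likewise to $Z'\cup P'$.
- Two remaining singletons have similarity at most $\delta_{j+1}<\frac38\delta_j$.

We may therefore complete every copy of $G_{j+1}$ at similarity $\frac38\delta_j>\delta_{j+1}$. By induction, this gives the required run.

Divide all weights by $\delta_k$. Every merge of this run now has similarity at least $1$. The weight between the two sides is $2^k/\delta_k=2(4/5)^k8^k$. The total weight is at most $2\cdot64^k/\delta_k\le4\cdot256^k$.

**Step 3. Making the run unique.** Number the merges of this run $1,\dots,M$, and let $\eta>0$. Add $\eta(M+1-t)$ to the similarity of each pair of items that are first united by merge $t$.

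Suppose that the first $t-1$ merges have been performed. The similarity of two active clusters has increased by $\eta(M+1-t')$, where $t'\ge t$ is the merge that unites them. Only the pair of merge $t$ has $t'=t$. This pair was already a maximizer, so it is now the only one. Hence the run is unique, and statement 1 holds. Statements 2 and 3 hold once $\eta$ is small enough. ∎

## Appendix B. Additional Proofs

### B.1 Proof of Lemma 3

Place $\nu$ *blocks* in each cell of an $N\times N$ grid. A block consists of $\mu$ row items and $\mu$ column items, so $n=2\mu\nu N^2$. Two items of the same block have similarity $2\lambda$. Two items of different blocks have similarity $1$ if they are row items in the same row, or column items in the same column. Every block is $\lambda$-valid and has at least $m$ items.

Let $k=\mu\nu N$. Consider the tree whose nontrivial vertices are the $k$ row items of each row and the $k$ column items of each column. There are at most $nk/2$ unit edges, and each costs $k$. There are at most $\mu n$ pairs inside blocks, and each costs at most $2\lambda n$. Therefore
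$$
\mathrm{OPT}\le\tfrac12nk^2+2\lambda\mu n^2\le\tfrac92\,nk^2.
$$

Now let $T$ contain all the blocks, and write $\ell(B,B')=|\operatorname{lca}_T(B,B')|$. Draw two blocks $B,B'$ uniformly and independently. Lemma 1 gives $\mathbb E\,\ell(B,B')\ge n/2$. Draw $B''$ uniformly from the cell in the row of $B$ and the column of $B'$. Then
$$\ell(B,B')\le\ell(B,B'')+\ell(B'',B').$$
The pair $(B,B'')$ is uniform among the $\nu^2N^3$ ordered pairs of blocks in a common row. The same holds for $(B'',B')$ and columns.

Hence the sum of $\ell$ over ordered row pairs, plus its sum over ordered column pairs, is at least $\nu^2N^3n/2$. The terms with two equal blocks contribute $2n\le\nu^2N^3n/4$. Two distinct blocks in a common row are joined by $\mu^2$ unit edges between their row items, and similarly for columns. Thus
$$
\operatorname{cost}(T)\ge\frac{\mu^2}2\cdot\frac{\nu^2N^3n}4=\frac{Nnk^2}8\ge\frac N{36}\,\mathrm{OPT}.\qquad∎
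$$

### B.2 Proof of Lemma 6

For $t\ge1$, take $2^t$ disjoint stars. Each center has $3t$ *inner* leaves, attached with weight $2$, and $3t$ *outer* leaves, attached with weight $1$. Thus $n=2^t(6t+1)$. The *core* of a star consists of its center and its inner leaves. Items in different cores have similarity $\varepsilon=2^{1-3t}$.

As long as all merges occur inside cores, clusters in different cores have similarity $\varepsilon$. A center that has absorbed $j$ inner leaves has similarity $2^{1-j}$ to its remaining inner leaves, and $2^{-j}$ to its outer leaves. For $j<3t$, the first value is at least $2\varepsilon$. For $j=3t$, the second is $\varepsilon/2$. Every run therefore completes all the cores first. It then merges them with one another at similarity $\varepsilon$, while every similarity involving an outer leaf stays at most $\varepsilon/2$.

The union of the cores is thus a vertex of the output. It has more than $3t2^t$ items, so the $3t2^t$ outer edges cost at least $9t^24^t$ in total. Taking the stars as clusters shows that
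$$
\mathrm{OPT}\le2^t\cdot9t(6t+1)+\varepsilon n^3/2=O(t^22^t).
$$
The ratio is $\Omega(2^t)=\Omega(n/\log n)$. ∎
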